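# STRONG DUALITY IN VECTOR QUASICONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## A Short Proof under Corrected Hypotheses

Tran Quoc Chien [1] states a strong duality principle for vector quasiconcave programs, first with affine constraints (Theorem 4.1) and then with countably many affine inequalities (Theorem 5.3). Both statements are false as printed. We give counterexamples and prove corrected statements in the same spaces, for the same dual problems.

Section 1 contains two lemmas, which replace the abstract duality scheme, the polyhedral separation theorem and the set-convergence lemmas used in [1]. Section 2 treats affine constraints with a polytopal image set. There we assume either that the strict upper sets of the objective are relatively open, as the separation theorem used in [1] requires, or that they are open in a domain whose relative interior contains a feasible point. Section 3 treats countably many inequalities over a polytope in finite dimension, with Hausdorff convergence of the truncated feasible sets. There we assume uniform continuity near the feasible set, which the proof in [1] uses but its statement omits.

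## 1. WEAK SUPREMA AND SEPARATION

All spaces are real topological linear spaces. A *polytope* is a finite intersection of closed half-spaces. We use two textbook facts without proof (see [2], Theorems 11.3 and 19.3).

**(F1)** If a convex set $N\subset R^m$ does not contain $0$, there is $\lambda\ne0$ with $\langle\lambda,v\rangle\ge0$ for all $v\in N$.

**(F2)** An affine map between finite-dimensional spaces sends polytopes to polytopes.

For a convex set $A$, let $\operatorname{ri}A$ consist of those $u\in A$ such that every segment $[a,u]\subset A$ can be prolonged beyond $u$ within $A$. This set contains the topological relative interior, and equals it in finite dimension. An affine function that attains its minimum over $A$ at a point of $\operatorname{ri}A$ is constant on $A$.

Let $Y$ be ordered by a pointed convex cone $Y_+$ with nonempty interior, and fix $e\in\operatorname{int}Y_+$. Write $y<y'$ if $y'-y\in\operatorname{int}Y_+$. For $\Omega\subset Y$ put

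$$\operatorname{Sup}^w\Omega=\{y\in\overline\Omega\mid \text{no }\omega\in\Omega\text{ satisfies }\omega>y\},$$

$$\operatorname{Inf}^w\Omega=\{y\in\overline\Omega\mid \text{no }\omega\in\Omega\text{ satisfies }\omega<y\}.$$

We take these notions in the form in which they are applied in the proofs of Lemmas 5.5 and 5.7 of [1].

The *shadow* of a nonempty set $\Omega$ is the open set

$$\Omega^\downarrow=\Omega-\operatorname{int}Y_+=\{y\mid y<\omega\text{ for some }\omega\in\Omega\}.$$

It has the same closure as $\Omega-Y_+$, so its boundary is

$$\partial\Omega^\downarrow=\operatorname{Sup}^w(\Omega-Y_+).\tag{1.1}$$

This description of weak suprema is well known (cf. Nieuwenhuis [3], Tanino [4]). Every shadow $V$ has two further properties.

(i) If $y'<y\in\overline V$, then $y'\in V$, since the neighbourhood $y'+\operatorname{int}Y_+$ of $y$ meets $V$.

(ii) If $y\notin V$, the ray $\{y-te\mid t\ge0\}$ meets $\partial V$. Indeed, the ray is connected, and $y-te<\omega$ for any fixed $\omega$ once $t$ is large.

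**Lemma 1.1.** (Criterion for duality.) Let $V$ and $V_\alpha$ be shadows, with $V\subset V_\alpha$ for all $\alpha$. Then $\partial V=\operatorname{Inf}^w\bigcup_\alpha\partial V_\alpha$ if and only if

$$\text{for all }y\notin V\text{ and }\varepsilon>0\text{ there is }\alpha\text{ with }y+\varepsilon e\notin V_\alpha.\tag{1.2}$$

*Proof.* Put $T=\bigcup_\alpha\partial V_\alpha$. The open set $V$ misses $T$, and hence misses $\overline T$.

Assume (1.2), and let $y\in\partial V$. By (i), no point of $T$ is $<y$. For each $\varepsilon>0$, the segment from $y-\varepsilon e\in V$ to $y+\varepsilon e$ leaves some $V_\alpha$, so it meets $T$. Thus $y\in\overline T$, and $y\in\operatorname{Inf}^wT$.

Now let $y\in\operatorname{Inf}^wT$, so that $y\notin V$. If $y-2\varepsilon e\notin V$ for some $\varepsilon>0$, then $y-\varepsilon e$ lies outside some $V_\alpha$, and (ii) yields a point of $T$ that is $<y$. This is impossible, so $y\in\overline V\setminus V=\partial V$.

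For the necessity of (1.2), which only the examples use, let $y\notin V$. By (ii), the open set $\{y'\mid y'<y+\varepsilon e\}$ meets $\partial V\subset\overline T$. It therefore meets some $\partial V_\alpha$, and (i) gives $y+\varepsilon e\notin V_\alpha$. □

Arguing along lines parallel to $e$ is an idea already present in Section 5 of [1].

**Lemma 1.2.** (Multipliers.) Let $P\subset Z\times W$ be a nonempty polytope, and for continuous linear functionals $z^*,w^*$ put

$$r(z^*,w^*)=\sup\{\langle z^*,z\rangle+\langle w^*,w\rangle\mid (z,w)\in P\}.\tag{1.3}$$

Let $U\subset W$ be a nonempty convex set with $(\{0\}\times U)\cap P=\emptyset$. Then there is a pair $(z^*,w^*)$ with $r(z^*,w^*)<+\infty$ such that

$$h(w)=\langle w^*,w\rangle-r(z^*,w^*)$$

is nonnegative on $U$ and not identically zero there. In particular, $h>0$ on $\operatorname{ri}U$.

*Proof.* Describe $P$ by finitely many inequalities $\langle a_i,z\rangle+\langle b_i,w\rangle\le c_i$, and put $h_i(w)=\langle b_i,w\rangle-c_i$. The system $h_i\le0$ has no solution in $U$. Keep a minimal subsystem with this property, say $h_1,\dots,h_m$; here $m\geq1$ because $U\neq\emptyset$. By minimality, for each $k$ there is $u_k\in U$ with

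$$h_i(u_k)\le0\quad(i\ne k).\tag{1.4}$$

Any point of $U$ satisfying (1.4) has $h_k>0$.

For $j=1,\dots,m$ in turn, move every $u_k$ with $k\ne j$ to the point of the segment $[u_k,u_j]$ where $h_j$ vanishes. This point exists because $h_j(u_k)\le0<h_j(u_j)$. The move preserves (1.4). It also preserves the zeros obtained earlier: if $i<j$ and $i\ne k$, then $h_i$ vanishes at both ends of the segment. At the end,

$$h_i(u_k)=0\quad(i\ne k),\qquad h_k(u_k)>0.$$

The image of $U$ under $(h_1,\dots,h_m)$ is convex and does not contain $0$. By (F1), there is $\lambda\neq0$ with $\sum\lambda_ih_i\ge0$ on $U$. At $u_k$ this sum equals $\lambda_kh_k(u_k)$. Hence every $\lambda_k\ge0$, and the sum is positive at some $u_k$.

Take $(z^*,w^*)=\sum\lambda_i(a_i,b_i)$. Then $r(z^*,w^*)\le\sum\lambda_ic_i$, so $h\ge\sum\lambda_ih_i$. □

**Remark 1.** Lemma 1.2 is a multiplier form of the polyhedral separation theorems of Rubinstein [5] and Rockafellar ([2], Theorem 20.2). See [6] for a detailed proof of the latter and of its infinite-dimensional extension. Turning a minimal unsolvable system of inequalities into equations is the device by which Conforti, Di Summa and Zambelli [7] prove Farkas' lemma (see also [8], Section 10). Here it is carried out inside an arbitrary convex set.

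## 2. PROGRAMS WITH AFFINE CONSTRAINTS

Let $D\subset X$ and $B\subset W$ be convex, and let $G:X\to Z$ and $F_1:D\to B$ be affine. Let $F_2:B\to Y$ be quasiconcave, that is, let all sets $\{w\in B\mid F_2(w)\ge y\}$ be convex. The strict upper sets

$$U_y=\{w\in B\mid F_2(w)>y\}$$

are then convex too, since any two points of $U_y$ satisfy $F_2\ge y+\varepsilon e$ for some $\varepsilon>0$.

Put $F=F_2\circ F_1$, and assume that $\mathcal D=\{x\in D\mid G(x)=0\}$ is nonempty. The value of the primal problem is

$$S=\operatorname{Sup}^w\big(F(\mathcal D)-Y_+\big).\tag{2.1}$$

Let $P=\{(G(x),F_1(x))\mid x\in D\}$, and define $r$ by (1.3). For each pair $\alpha=(z^*,w^*)$ with $r(\alpha)<+\infty$ put

$$C_\alpha=\{w\in F_1(D)\mid\langle w^*,w\rangle\le r(\alpha)\},\qquad L_\alpha=\operatorname{Sup}^w\big(F_2(C_\alpha)-Y_+\big).\tag{2.2}$$

The value of the $T_1$-dual of [1] is

$$I=\operatorname{Inf}^w\bigcup_\alpha L_\alpha.\tag{2.3}$$

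This is a dual of surrogate type (cf. Luenberger [9] for scalar programs, and Martínez-Legaz and Singer [10] for vector ones).

We have $(0,w)\in P$ exactly when $w\in F_1(\mathcal D)$, so $F_1(\mathcal D)\subset C_\alpha$. By (1.1), we are in the situation of Lemma 1.1, with

$$V=F(\mathcal D)^\downarrow,\qquad V_\alpha=F_2(C_\alpha)^\downarrow,\qquad S=\partial V,\qquad L_\alpha=\partial V_\alpha.\tag{2.4}$$

**Theorem 2.1.** (Strong duality, affine constraints.) Let $P$ be a polytope, and assume one of the following:

(a) $U_y=\operatorname{ri}U_y$ for every $y$;

(b) every $U_y$ is open in $B$, and $F_1(\mathcal D)$ meets $\operatorname{ri}B$.

Then $S=I$, and every point of $S$ lies in some $L_\alpha$.

*Proof.* Let $y\notin V$, which means that $U_y$ misses $F_1(\mathcal D)$. We find $\alpha$ such that $U_y$ misses $C_\alpha$. If $U_y$ is empty, take $\alpha=(0,0)$. Otherwise take $\alpha$ and $h$ from Lemma 1.2 with $U=U_y$. Since $h\le0$ on $C_\alpha$, it suffices to show that $h>0$ on $U_y$.

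Under (a), this is part of Lemma 1.2. Under (b), suppose that $h(u)=0$ for some $u\in U_y$. For $w\in B$ and small $t>0$, the point $u+t(w-u)$ lies in $U_y$, so $th(w)\ge0$. Thus $h\ge0$ on $B$. But $h\le0$ at a point of $F_1(\mathcal D)\cap\operatorname{ri}B$. Hence $h$ vanishes on all of $B$, contrary to Lemma 1.2.

Therefore $y\notin V_\alpha$. This implies (1.2), so $S=I$. If $y\in S$, then also $y\in\overline V\subset\overline{V_\alpha}$, so $y\in L_\alpha$. □

**Corollary.** If $X,Z,W$ are finite-dimensional, $D$ is a polytope, and (a) or (b) holds, then $S=I$.

*Proof.* By (F2), $P$ is a polytope. □

**Remark 2.** Condition (a) supplies the relative openness demanded by Theorem 3.3 of [1], on which the proof there rests. Condition (b) holds, for instance, if $B$ is open and $F_2$ is continuous. It also holds if $B$ is open, $Y=R^p$ has the usual order, and $F_2$ has lower semicontinuous components. Since $S$ and $I$ depend only on the restriction of $F_2$ to $F_1(D)$, one may replace $B$ by any convex subset containing $F_1(D)$ before checking (a) or (b).

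**Remark 3.** The definition of $P_0^*$ in [1] discards the pairs with $L_\alpha=\emptyset$, which does not change (2.3). Formulas (4.3) and (5.17) of [1] write this condition without subtracting $Y_+$. We follow the definition. The other reading would leave no dual pairs even for $F_2(w)=(w,-\exp(-w))$ on $R$ with no constraints, where $S=R\times\{0\}$.

In place of (a) or (b), Theorem 4.1 of [1] assumes only that the sets $\{w\in B\mid F_2(w)\le y\}$ are closed in $B$. The next example shows that this is not enough, even if either half of (b) is added.

**Example 1.** Let $X=Z=W=R^2$, and let $G$ and $F_1$ be identity maps, so that $\mathcal D=\{0\}$. Let $\chi$ equal $1$ on the convex set

$$A=\{w\mid w_2>0\}\cup\{w\mid w_2=0,\ w_1>0\}$$

and $0$ elsewhere. Every closed half-plane containing $0$ meets $A$. Hence every $C_\alpha$ meets $A$ whenever $D\supset A$.

(1) Take $D=B=\{w\mid w_2\ge0\}$, $Y=R$ and $F_2=\chi$. Then $P$ is a polytope, and $F_2$ is quasiconcave and lower semicontinuous on $B$. Yet $S=\{0\}$ and $I=\{1\}$.

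(2) Take $D=B=R^2$ and $Y=R^2$ with the usual order. Put $F_2(w)=(\chi(w),\varphi(w_2))$, where $\varphi(t)=-1/t$ for $t<0$ and $\varphi(t)=0$ for $t\ge0$. Both components are quasiconcave, and $P$ is a polytope.

A nonempty set $\{F_2\le y\}$ is either $\{w_2\ge0\}$ or $\{w_2=0,\ w_1\le0\}$, joined by the half-plane $\{w_2\le-1/y_2\}$ when $y_2>0$. So all these sets are closed.

Now $F_2(0)=(0,0)$, while $F_2=(1,0)$ on $A$. Thus $(0,-1)\notin V$, but $(0,-1)+\frac12(1,1)$ lies in every $V_\alpha$. By Lemma 1.1, $S\ne I$.

## 3. PROGRAMS WITH COUNTABLY MANY CONSTRAINTS

This is the form to which [1] reduces convex constraints. Let $X$ and $W$ be finite-dimensional, let $D$ be a polytope, and keep $F_1,F_2,F$ as in Section 2. Given affine functions $g_i:X\to R$, put

$$\mathcal D_n=\{x\in D\mid g_1(x)\le0,\dots,g_n(x)\le0\},\qquad\mathcal D=\bigcap_n\mathcal D_n,$$

and assume that $\mathcal D\neq\emptyset$. The dual variables are the triples $\alpha=(n,z,w^*)$ with $z\in R^n$, $z\le0$, $w^*\in W^*$ and

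$$r(\alpha)=\sup_{x\in D}\Big[\sum_{i=1}^nz_ig_i(x)+\langle w^*,F_1(x)\rangle\Big]<+\infty.\tag{3.1}$$

Define $S$, $C_\alpha$, $L_\alpha$ and $I$ by (2.1)–(2.3). Then $F_1(\mathcal D)\subset F_1(\mathcal D_n)\subset C_\alpha$, so Lemma 1.1 again applies with the notation (2.4).

**Theorem 3.1.** (Strong duality, countably many constraints.) Suppose that $\mathcal D_n\to\mathcal D$ in the Hausdorff distance, and that $F$ is uniformly continuous on $\{x\in D\mid\operatorname{dist}(x,\mathcal D)\le\Delta\}$ for some $\Delta>0$. Then $S=I$.

*Proof.* Give $X$ the maximum norm in some basis. For $x\in X$ and $u\in F_1(D)$, let $d(x,u)$ be the distance from $x$ to $\{x'\in D\mid F_1(x')=u\}$. The epigraph of $d$ is a projection of the polytope

$$\{(x,u,t,x')\mid x'\in D,\ F_1(x')=u,\ \|x-x'\|\le t\}.$$

By (F2), $d$ is on its domain a maximum of finitely many affine functions, and so is Lipschitz. Since $d(x,F_1(x))=0$ for $x\in D$, there is $\kappa>0$ with

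$$d(x,u)\le\kappa\|u-F_1(x)\|\qquad(x\in D,\ u\in F_1(D)).\tag{3.2}$$

(This is a case of Hoffman's error bound [11].)

Let $y\notin V$ and $\varepsilon>0$, and put $U=U_{y+\varepsilon e}\cap F_1(D)$. To verify (1.2), we need $\alpha$ with $C_\alpha\cap U=\emptyset$. If $U$ is empty, take $\alpha=(1,0,0)$. Assume now that $U\neq\emptyset$.

By uniform continuity there is $\delta\in(0,\Delta]$ such that $F(x')<F(x)+\varepsilon e$ whenever $x\in\mathcal D$, $x'\in D$ and $\|x-x'\|<\delta$. No $x\in\mathcal D$ has $F(x)>y$. Hence every $x'\in D$ with $F_1(x')\in U$ is at distance at least $\delta$ from $\mathcal D$.

Choose $n$ so that $\mathcal D_n$ lies within $\delta/2$ of $\mathcal D$. Then $d(x,u)\ge\delta/2$ for all $x\in\mathcal D_n$ and $u\in U$. By (3.2), the open convex set

$$U'=\{w\in W\mid\operatorname{dist}(w,U)<\delta/(2\kappa)\}$$

misses $F_1(\mathcal D_n)$. By (F2),

$$P_n=\{(s,F_1(x))\mid x\in D,\ s\in R^n,\ s_i\ge g_i(x)\text{ for }i\le n\}$$

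is a polytope, and $(0,w)\in P_n$ exactly when $w\in F_1(\mathcal D_n)$.

Apply Lemma 1.2 to $P_n$ and $U'$, obtaining a pair $(z,w^*)$. Finiteness of the supremum (1.3) over $P_n$ forces $z\le0$, and that supremum then equals (3.1) for $\alpha=(n,z,w^*)$. We have $h>0$ on $\operatorname{ri}U'=U'\supset U$ and $h\le0$ on $C_\alpha$. So $C_\alpha\cap U=\emptyset$, and Lemma 1.1 gives $S=I$. □

**Remark 4.** The proof of Theorem 5.3 in [1] needs the sets $F(\mathcal D_n)-Y_+$ to converge. Lemma 5.4 of [1] provides this under uniform continuity of $F$ near $\mathcal D$. Theorem 3.1 therefore adds only a hypothesis already used there, and it dispenses with the lower semicontinuity of $F_2$. If $\mathcal D$ is bounded, continuity of $F$ on $D$ implies the required uniform continuity, by compactness.

**Example 2.** The uniform continuity cannot be omitted. Let $X=W=Y=D=B=R$ and $F_1(x)=x$. Let $F_2$ equal $1$ on $(0,+\infty)$ and $0$ elsewhere, and put $g_n(x)=x-1/n$.

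The function $F_2$ is quasiconcave and lower semicontinuous, and $\mathcal D_n=(-\infty,1/n]$ converges to $\mathcal D=(-\infty,0]$. Thus all printed hypotheses of Theorem 5.3 of [1] hold. But every $C_\alpha$ contains some $\mathcal D_n$, and hence a positive number. So $I=\{1\}$, whereas $S=\{0\}$.

## REFERENCES

[1] Tran Quoc Chien: Duality in vector optimization. Part II: Vector quasiconcave programming. *Kybernetika* 20 (1984), 5, 386–404.

[2] R. T. Rockafellar: *Convex Analysis*. Princeton University Press, Princeton 1970.

[3] J. W. Nieuwenhuis: Supremal points and generalized duality. *Math. Operationsforsch. Statist. Ser. Optim.* 11 (1980), 41–59.

[4] T. Tanino: Consideration on supremum in a multidimensional space and conjugate duality in multiobjective optimization. IIASA Working Paper WP-85-081, Laxenburg 1985.

[5] G. S. Rubinstein: Separation theorems of convex sets. *Sibirsk. Mat. Ž.* 5 (1964), 5, 1098–1124. In Russian.

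[6] D. V. Cuong, B. S. Mordukhovich, N. M. Nam and G. Sandine: Generalized differentiation and duality in infinite dimensions under polyhedral convexity. arXiv:2106.15777.

[7] M. Conforti, M. Di Summa and G. Zambelli: Minimally infeasible set-partitioning problems with balanced constraints. *Math. Oper. Res.* 32 (2007), 497–507.

[8] B. von Stengel: Zero-sum games and linear programming duality. arXiv:2205.11196.

[9] D. G. Luenberger: Quasi-convex programming. *SIAM J. Appl. Math.* 16 (1968), 1090–1095.

[10] J.-E. Martínez-Legaz and I. Singer: Surrogate duality for vector optimization. *Numer. Funct. Anal. Optim.* 9 (1987), 547–568.

[11] A. J. Hoffman: On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
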